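# Semiparametric efficiency in proximal causal inference without surjectivity or uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Investigators rarely know how complex an unmeasured confounder is, and so they tend to collect more proxies than are strictly needed. Neither confounding bridge function is then unique, and the efficiency theorem of Cui et al. (2024) does not apply. In this paper, we determine the efficiency bound for the proximal average treatment effect without surjectivity, uniqueness or source conditions, in a model whose bridge functions lie in given norm balls. Our contributions are (i) the tangent cone of the model, with a necessary and sufficient condition for an efficient influence function to exist; (ii) an exact formula for the smallest worst-case asymptotic variance, which remains valid when no regular estimator exists; and (iii) a min–max doubly robust estimator that attains it. When one bridge function is unique, the bound is the familiar minimum of the doubly robust variance over the other. When neither is unique in any stratum, it is the maximum over all pairs of bridge functions.

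**Keywords:** Double robustness, Efficiency bound, Nonregular estimation, Proximal causal inference, Tangent cone

## 1 Introduction

Proximal causal inference adjusts for an unmeasured confounder by means of a treatment proxy $Z$ and an outcome proxy $W$ (Miao et al., 2018). The average treatment effect (ATE) is expressed through an outcome bridge function $h$ or a treatment bridge function $q$, each of which solves an integral equation. Rich proxies make it more plausible that solutions exist. They also tend to make the solutions non-unique (Kallus et al., 2021).

The central efficiency result is Theorem 3.1 of Cui et al. (2024). It shows that the proximal doubly robust moment is the efficient influence function at laws where both bridge functions are unique and the associated conditional expectation operator and its adjoint are both surjective. Building on Ai and Chen (2012) and Chen and Santos (2018), Chen and Xie (2025) gave a formula without surjectivity, in which overidentification lowers the bound; see also Severini and Tripathi (2012). Bennett et al. (2022) and Zhang et al. (2023) constructed asymptotically normal estimators that allow non-unique bridge functions.

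Other work points to the limits of this theory. Smucler et al. (2025) proved that uniformly consistent estimation is impossible in the unrestricted model. Closest to the present paper, Graham and Rotnitzky (2026) study models in which the solutions of one equation are uniformly bounded. Under regularity conditions, they show that the parameter is pathwise differentiable if that solution is unique, and that it is not if the solution is non-unique and both equations are ill-posed. The link between non-uniqueness and nondifferentiability is therefore not new. We are not aware, however, of a sharp efficiency bound or an optimal estimator at the laws where differentiability fails.

In this paper, we give a single bound that covers differentiable and nondifferentiable laws, and we show that it is attained. We replace regular estimators by the larger class of estimators whose local limit laws form a tight family, and we minimize the largest variance in that family. The main step is to show that the tangent cone, though not a linear space, contains arbitrarily long approximate line segments along which any chosen pair of bridge functions acts as the true pair. For nonregular efficiency theory in other settings, see Song (2014), Kaji (2021) and Takatsu and Kuchibhotla (2024).

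Section 2 describes the model and its tangent cone. Section 3 gives the bound and the estimator, and Section 4 relates the bound to known ones. Section 5 works out an example, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Local structure of the proximal model

### 2.1 Background

We observe $n$ independent copies of a Euclidean random vector $O=(Y,W,Z,A,X)$. The treatment $A$ is binary, $X$ contains measured covariates, and $|Y|\le1$. Write
$$\sigma=2A-1,\qquad \pi_a=\Pr(A=a\mid W,X),\qquad \rho_a(q)=I(A=a)q(Z,a,X)-1,$$
and $\rho=(\rho_0,\rho_1)^T$. The bridge functions $h(W,A,X)$ and $q(Z,A,X)$ solve
$$E[Y-h\mid Z,A,X]=0,\qquad E[\rho(q)\mid W,X]=0.\tag{1}$$
The second equation says that $E[q\mid W,A=a,X]=1/\pi_a$.

Throughout, $f$ denotes a function of $(W,A,X)$ and $g$ a function of $(Z,A,X)$. Define
$$\phi(h,q)=\sigma q\,(Y-h)+h(W,1,X)-h(W,0,X),$$
$$K_qf=f(W,0,X)\rho_0(q)-f(W,1,X)\rho_1(q),\qquad J_hg=\sigma g\,(Y-h).$$
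Direct calculation gives
$$\begin{gathered}\phi(h+f,q+g)=\phi(h,q)+K_qf+J_hg-\sigma fg,\\ K_{q+g}f=K_qf-\sigma fg,\qquad J_{h+f}g=J_hg-\sigma fg.\end{gathered}\tag{2}$$
If $(h,q)$ solves (1) under $P$, then $K_qf$ and $J_hg$ have mean zero. Hence $E\phi(h',q')$ takes one common value $\psi(P)$ whenever at least one of $h',q'$ is a bridge function. Under the causal assumptions of Cui et al. (2024), $\psi(P)$ is the ATE.

Let $\mathcal F$ and $\mathcal G$ be normed spaces of bounded measurable functions of $(w,a,x)$ and $(z,a,x)$. Let $\mathcal H\subset\mathcal F$ and $\mathcal Q\subset\mathcal G$ be the closed balls of radii $r_h$ and $r_q$ about zero. Our model $\mathcal M$ consists of all laws for which (1) has a solution in $\mathcal H\times\mathcal Q$.

Fix $P\in\mathcal M$, and let $\mathcal H_P\times\mathcal Q_P$ be its set of such solutions, which we call *bridge pairs*. A pair is *interior* if both norms are strictly below the radii. Unmarked norms and inner products are those of $L_2(P)$, and $L_2^0$ is the subspace of mean-zero functions.

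**Assumption 1** *(Function classes).*

1. $\mathcal H$ and $\mathcal Q$ are compact in the supremum norm, and their covering numbers $N(\epsilon)$ in that norm satisfy $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$.
2. $\mathcal F$ is dense in $L_2(W,A,X)$ and $\mathcal G$ is dense in $L_2(Z,A,X)$.
3. $\mathcal F$ and $\mathcal G$ are closed under multiplication by a linear space $\mathcal A$ of bounded functions that contains the constants and is dense in $L_2(A,X)$.

This holds for categorical variables, with all functions allowed. It also holds for Hölder spaces on cubes when the smoothness exceeds half the dimension.

Let $Tf=E[f\mid Z,A,X]$ and $T'g=E[g\mid W,A,X]$, with null spaces $N_W\subset L_2(W,A,X)$ and $N_Z\subset L_2(Z,A,X)$. Both null spaces are closed under multiplication by bounded functions of $(A,X)$.

We call a value of $(A,X)$ a *stratum*. Let $D_h$ be the smallest set of strata, up to null sets, outside which every $f\in N_W\cap\mathcal F$ vanishes almost surely. Define $D_q$ in the same way from $N_Z\cap\mathcal G$. These are the strata in which $h$ and $q$, respectively, are not unique.

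**Assumption 2** *(Nondegeneracy).*

1. $P$ has an interior bridge pair.
2. For some $c>0$ and all $q\in\mathcal Q_P$, almost surely $\operatorname{Var}(Y\mid W,Z,A,X)\ge c$ and $\operatorname{Var}\{\rho(q)\mid W,X\}\succeq cI$.
3. In almost every stratum $(a,x)\in D_h\cup D_q$, the variable $\pi_a(W,x)$ is not almost surely constant, and the product of the conditional laws of $W$ and $Z$ is absolutely continuous with respect to their joint conditional law.

**Remark 1.** Suppose that, given $(A,X)$, the joint law of $(W,Z)$ is at least $c'>0$ times the product of its marginals, and that $\operatorname{Var}(1/\pi_1\mid A=1,X)\ge c'$. Then part 3 and the condition on $\rho$ hold, whatever the radii. Indeed, with $v_a=\operatorname{Var}(q\mid W,A=a,X)$ we have $v_1\ge c'^2$, and the bounded matrix $\operatorname{Var}(\rho\mid W,X)$ has determinant $\pi_1^2v_1/\pi_0+\pi_0^2v_0/\pi_1+\pi_0\pi_1v_0v_1$. For categorical data, this asks only that all cells have positive probability and that $W$ be associated with $A$ at each level of $X$.

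### 2.2 The tangent cone

A *local sequence* with score $s\in L_2^0$ is a sequence $P_n\in\mathcal M$ whose densities, with respect to a common dominating measure, satisfy $\sqrt n(\sqrt{p_n}-\sqrt p)\to s\sqrt p/2$ in $L_2$. The tangent cone $\mathcal T$ is the set of all such scores. We do not require the bridge functions of $P_n$ to approach a pair designated in advance.

For a bridge pair, define
$$\mathcal U_{h,q}=\{K_qf+J_hg:\ f\in N_W,\ g\in N_Z\},\qquad \mathcal T_{h,q}=\mathcal U_{h,q}^\perp,$$
where orthogonal complements are taken in $L_2^0$. Define also
$$\mathcal N=\{K_qf+J_hg:\ f\in N_W,\ f=0\text{ on }D_q;\ \ g\in N_Z,\ g=0\text{ on }D_h\}.$$
By (2), $\mathcal N$ does not depend on the bridge pair. It collects the overidentifying restrictions of each equation in the strata where that equation has a unique solution.

**Theorem 2.1.** *Under Assumptions 1 and 2, the following hold.*

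1. *$\mathcal T=\bigcup_{(h,q)\in\mathcal H_P\times\mathcal Q_P}\mathcal T_{h,q}$.*
2. *If a local sequence has score $s\in\mathcal T_{h,q}$, then $\sqrt n\{\psi(P_n)-\psi(P)\}\to\dot\psi(s):=\langle s,\phi(h,q)\rangle$.*
3. *The closed linear span of $\mathcal T$ is $\mathcal N^\perp$.*

## 3 Semiparametric theory and estimation

For an estimator $\hat\psi$, consider all subsequential limit laws on $[-\infty,\infty]$ of $\sqrt n\{\hat\psi-\psi(P_n)\}$, under all local sequences $P_n$. The estimator is *regular* at $P$ if there is only one such law and it is concentrated on $\mathbb R$. We call it *stable* at $P$ if these laws form a tight family on $\mathbb R$, and we then write $V(\hat\psi)$ for the supremum of their variances.

Stability excludes constant estimators and Hodges-type shrinkage, but it permits a bounded local bias. For a regular estimator, $V(\hat\psi)$ is the usual asymptotic variance.

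Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put $\phi^*(h,q)=\phi(h,q)-E\phi(h,q)-\Pi\phi(h,q)$. Define
$$V^*=\max_{h\in\mathcal H_P,\ q\in\mathcal Q_P}\|\phi^*(h,q)\|^2=\max_{h\in\mathcal H_P,\ q\in\mathcal Q_P}\ \min_{\nu\in\mathcal N}\ \operatorname{Var}\{\phi(h,q)+\nu\}.\tag{3}$$

**Theorem 3.1.** *Under Assumptions 1 and 2, the following hold.*

1. *(Efficiency bound) The minimum of $V(\hat\psi)$ over all estimators that are stable at $P$ is attained and equals $V^*$. Moreover, every estimator, stable or not, satisfies*
$$\sup_{\text{local sequences}}\ \limsup_n\ nE_{P_n}\{\hat\psi-\psi(P_n)\}^2\ge V^*.$$
2. *(Efficient influence function) The following are equivalent: (a) a regular estimator exists; (b) $\dot\psi=\langle\cdot,\chi\rangle$ on $\mathcal T$ for some $\chi\in L_2^0$; (c) $P(D_h\cap D_q)=0$. When they hold, $\phi^*(h,q)$ is the same for all bridge pairs and is the efficient influence function.*
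3. *(Nonregular laws) If $P(D_h\cap D_q)>0$, then every asymptotically linear estimator has unbounded asymptotic bias over local sequences. Furthermore, there is $c_P>0$ such that $V^*\ge c_Pr_h^2r_q^2$ for all sufficiently large radii.*

**Remark 2.** Some bound on the bridge functions is unavoidable. Suppose that $P(D_h\cap D_q)>0$ and that Assumption 2 holds for all large radii, as in Remark 1. Parts 1 and 3 then show that the local minimax risk is infinite once the radii are unrestricted. In particular, it is infinite in the model $\mathcal M_{sp}$ of Cui et al. (2024).

By part 3, no procedure that is asymptotically linear at a selected bridge pair, such as the pair of minimum norm, is stable at a nonregular law. We therefore keep all approximate solutions. With $\mathbb P_n$ the empirical measure, let
$$\hat{\mathcal H}=\Big\{h\in\mathcal H:\sup_{g\in\mathcal Q}|\mathbb P_nJ_hg|\le n^{-1/4}\Big\},\qquad \hat{\mathcal Q}=\Big\{q\in\mathcal Q:\sup_{f\in\mathcal H}|\mathbb P_nK_qf|\le n^{-1/4}\Big\},$$
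where an empty set is replaced by the whole ball. Our estimator is
$$\hat\psi_{MM}=\min_{h\in\hat{\mathcal H}}\ \max_{q\in\hat{\mathcal Q}}\ \{\mathbb P_n\phi(h,q)-\hat c(h,q)\}.\tag{4}$$
Estimation of the solution sets follows Santos (2011) and Zhang et al. (2023). Min–max values of doubly robust criteria appear in Jiang and Huang (2020), and limit laws of the kind derived in Appendix E appear in Shapiro (2008). The new claim is that (4) is optimal.

The correction $\hat c$ removes the component of $\phi$ in $\mathcal N$. Write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. We call $\hat c$ *admissible* at $P$ if the process
$$S_n(h,q)=\mathbb G_n\phi(h,q)-\sqrt n\,\hat c(h,q)$$
is tight in $C(\mathcal H\times\mathcal Q)$ and equals $\mathbb G_n\phi^*(h,q)+o_P(1)$ at each $(h,q)$. Let $S$ be the continuous centered Gaussian process with the same covariance as $\phi^*$, and put $w=E\max_{\mathcal H_P\times\mathcal Q_P}S<\infty$.

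**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold. If $\hat c$ is admissible, then $\hat\psi_{MM}$ is stable, $V(\hat\psi_{MM})=V^*$, and each of its limit laws has mean in $[-w,w]$. Admissible corrections are available as follows.*

1. *If $\mathcal N=\{0\}$, then $\hat c=0$ is admissible.*
2. *If $(W,Z,A,X)$ is categorical with all cells of positive probability, then the data-based correction in Appendix E is admissible, whatever the ranks of $T$ in the strata.*
3. *At every $P$, some admissible correction exists, possibly depending on $P$.*

## 4 Connection with the bounds under uniqueness

Suppose first that $T$ and $T'$ are injective. Then $\mathcal N=\{0\}$ and $V^*=\operatorname{Var}\phi(h,q)$. This is the bound of Cui et al. (2024), without their surjectivity condition.

Suppose next that only $T$ is injective. Then $\mathcal N=J_hN_Z$, so
$$V^*=\min_{g\in N_Z}\operatorname{Var}\phi(h,q+g).$$
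This is the overidentified bound of Ai and Chen (2012) and Chen and Xie (2025). The case in which only $T'$ is injective is symmetric.

Suppose finally that both bridge functions are non-unique in almost every stratum. This happens, for example, with a categorical confounder, categorical $X$ and continuous proxies. There the null spaces have finite codimension, so they meet $\mathcal F$ and $\mathcal G$ in dense subspaces. Again $\mathcal N=\{0\}$, but now
$$V^*=\max_{h\in\mathcal H_P,\ q\in\mathcal Q_P}\operatorname{Var}\phi(h,q),$$
and (4) attains the bound with $\hat c=0$.

The minimum becomes a maximum because an $n^{-1/2}$ perturbation of $T$ can absorb the overidentifying restrictions and single out any bridge pair. In this case the tangent space is all of $L_2^0$, although $T'$ is not injective. Thus the equivalence between local just-identification and injectivity of $T'$ in Theorem 2 of Chen and Xie (2025) needs a uniqueness condition on $h$.

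## 5 An example with redundant proxies

Omit $X$, and let $U,W_1,Z_1,A,Y$ be binary with a strictly positive joint law. Suppose that $W_1$, $Z_1$ and $(A,Y)$ are independent given $U$, and that each of $W_1,Z_1,A$ depends on $U$. The proxies $(W_1,Z_1)$ have a unique bridge pair $(h^\circ,q^\circ)$, with efficiency bound $V_0=\operatorname{Var}\phi(h^\circ,q^\circ)$.

Now append independent fair signs $W_2,Z_2$, so that $W=(W_1,W_2)$ and $Z=(Z_1,Z_2)$. Use supremum-norm balls for which $(h^\circ,q^\circ)$ is interior. The bridge functions are $h=h^\circ+W_2f(W_1,A)$ and $q=q^\circ+Z_2g(Z_1,A)$. The four terms in (2) are orthogonal, so
$$\operatorname{Var}\phi(h,q)=V_0+\|K_{q^\circ}f\|^2+\|J_{h^\circ}g\|^2+\|fg\|^2.$$
The minimum over bridge pairs is $V_0$. By contrast, Theorem 3.1 shows that no regular estimator exists and that
$$V^*\ge V_0+E\big[(r_h-|h^\circ|)^2(r_q-|q^\circ|)^2\big].$$

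Nondifferentiability persists in the latent-variable causal model itself. Put
$$\xi_1=W_2,\quad \xi_2=Z_2,\quad \xi_3=\sigma/\Pr(A\mid U),\quad \xi_4=(2Y-1)/\Pr(Y\mid A,U).$$
Add a latent fair sign $U'$, and multiply the joint mass function by $\prod_{i=1}^4(1+\theta_iU'\xi_i)$ for small $\theta$. The result is a proximal model with confounder $(U,U')$, and its ATE does not depend on $\theta$. Both proxies are complete for $(U,U')$ when $\theta_1\theta_2\ne0$, because their conditional probability matrices are tensor products of invertible matrices.

Take $\theta=\sqrt t\,\lambda$ with $\lambda\in\{-1,1\}^4$. The observed score at $t=0$ is $s_\lambda=\sum_{i<j}\lambda_i\lambda_jE[\xi_i\xi_j\mid O]$, and the ATE has derivative zero. The average of $\lambda_3\lambda_4s_\lambda$ over $\lambda$ is $E[\xi_3\xi_4\mid O]$. This is also the score of the model without $U'$ whose mass function is multiplied by $1+t\xi_3\xi_4$. Along that model the ATE has derivative $\kappa=\sum_aE[1/\Pr(A=a\mid U)]>0$. Hence no influence function exists.

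Finally, take $\theta=(t,t,b,b)$ with $b\neq0$ fixed, and let $t\to0$. The observed laws converge to the law with multiplier $1+b^2\xi_3\xi_4$, whose ATE is larger by $b^2\kappa$. Graham and Rotnitzky (2026) ask whether a correctly specified proximal model restores Hellinger continuity. At these laws it does not.

## 6 Discussion

Formula (3) extends the proximal efficiency bound to arbitrary patterns of non-uniqueness, under boundedness and nondegeneracy conditions. Three limitations remain.

First, at nonregular laws our result is exact for variance but not for mean squared error. We have shown that the worst-case risk is at least $V^*$, and that the limit laws of (4) have second moments at most $V^*+w^2$. Second, when $\mathcal N\ne\{0\}$ and the data are not categorical, our correction uses knowledge of $P$. In that case it proves that the bound is sharp, but does not give a practical estimator. Third, as in Cui et al. (2024), the bound refers to a model defined by bridge equations. A latent-variable model may impose further restrictions.

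# Appendix

We write $C$ for constants that depend only on $P$, $\mathcal H$ and $\mathcal Q$. Equation (1) gives $\pi_a\ge1/\|q\|_\infty$, so $K_q$ and $J_h$ are bounded operators on $L_2$, uniformly over the balls. By convexity and Assumption 2(1), interior pairs are dense in $\mathcal H_P\times\mathcal Q_P$ in the supremum norm. Let $B$ denote the unit ball of the Hilbert space $N_W\times N_Z$.

## A Three preliminary lemmas

**Lemma A.1.** *Let $P_n$ be a local sequence with score $s$. If $u_n\to u$ in $L_2(P)$ and $\sup|u_n|=O(\sqrt n)$, then $\sqrt n(P_n-P)u_n\to\langle s,u\rangle$.*

*Proof.* With $\delta_n=\sqrt n(\sqrt{p_n}-\sqrt p)$,
$$\sqrt n(P_n-P)u_n=2\int u_n\sqrt p\,\delta_n+n^{-1/2}\int u_n\delta_n^2.$$
The first term tends to $\langle s,u\rangle$. The second is bounded in absolute value by
$$O(1)\int(\delta_n-s\sqrt p/2)^2+P\big(n^{-1/2}|u_n|s^2\big).$$
This tends to zero by dominated convergence, since $n^{-1/2}u_n$ is bounded and tends to zero in probability. ∎

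**Lemma A.2.** *For every bridge pair, $\mathcal U_{h,q}$ and $\mathcal N$ are closed, and for every $s\in L_2^0$,*
$$\operatorname{dist}(s,\mathcal T_{h,q})\le C\sup_{(f',g')\in B}|\langle s,K_qf'+J_hg'\rangle|.\tag{5}$$

*Proof.* Taking the conditional variance given $(W,Z,A,X)$ gives $\|K_qf+J_hg\|^2\ge c\|g\|^2$. Conditioning on $(W,X)$ gives $\|K_qf\|^2\ge c\sum_aEf(W,a,X)^2\ge c\|f\|^2$. Since $\|K_qf\|\le\|K_qf+J_hg\|+C\|g\|$, we obtain
$$\|f\|+\|g\|\le C\|K_qf+J_hg\|.$$
Closedness follows. So does (5), whose left side is the supremum of $\langle s,u\rangle$ over the unit ball of $\mathcal U_{h,q}$. ∎

**Lemma A.3.** *Let $f\in N_W\cap\mathcal F$, $g\in N_Z\cap\mathcal G$, $f'\in N_W$ and $g'\in N_Z$. Suppose $\sigma(fg'+f'g)\in\mathcal U_{h,q}$. Then, in almost every stratum,*
$$f(w)g'(z)+f'(w)g(z)=0\tag{6}$$
*almost everywhere under the product of the conditional laws of $W$ and $Z$.*

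*Proof.* Outside $D_h\cup D_q$ we have $f=g=0$, and there is nothing to prove.

Write $\sigma(fg'+f'g)=K_qf''+J_hg''$. Taking the conditional variance given $(W,Z,A,X)$ shows that $g''=0$. In almost every stratum $(a,x)\in D_h\cup D_q$, we therefore have
$$f(w)g'(z)+f'(w)g(z)+f''(w)q(z)=k(w)$$
for some function $k$. By Assumption 2(3), this holds almost everywhere under the product law.

Fix $w$, and integrate over $z$ with respect to the law of $Z$ given $W=\tilde w$ in that stratum. Since $T'g=T'g'=0$, we get $f''(w)/\pi_a(\tilde w,x)=k(w)$ for almost every $\tilde w$. As $\pi_a(\cdot,x)$ is not constant, $f''(w)=k(w)=0$. This proves (6). ∎

## B Proof of Theorem 2.1(1) and (2)

**Every score lies in some $\mathcal T_{h,q}$.** Let $P_n$ have score $s$ and bridge pairs $(h_n,q_n)$. By compactness, every subsequence has a further subsequence along which $(h_n,q_n)\to(h,q)$ uniformly. Since $P_n\to P$ in total variation, $(h,q)$ is a bridge pair for $P$.

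For $g\in N_Z$, put $g_n=gI(|g|\le\sqrt n)$. Then $P_nJ_{h_n}g_n=0$ and $PJ_{h_n}g=E[\sigma g(h-h_n)]=0$. Also,
$$\sqrt n\,|PJ_{h_n}(g-g_n)|\le CE[g^2I(|g|>\sqrt n)]\to0.$$
Lemma A.1 now gives $\langle s,J_hg\rangle=0$.

For $f\in N_W$, truncate in the same way. We have $P_nK_{q_n}f_n=0$ and $PK_{q_n}f=E[\sigma f(q-q_n)]=0$. The truncation error is again $o(n^{-1/2})$, because $\pi_a$ is bounded below. Hence $\langle s,K_qf\rangle=0$, and so $s\in\mathcal T_{h,q}$.

**The derivative.** Along the same subsequence, double robustness and Lemma A.1 give
$$\sqrt n\{\psi(P_n)-\psi(P)\}=\sqrt n(P_n-P)\phi(h_n,q)\to\langle s,\phi(h,q)\rangle.$$
If also $s\in\mathcal T_{h',q'}$, then (2) gives $\langle s,\phi(h,q)\rangle=\langle s,\phi(h,q')\rangle=\langle s,\phi(h',q')\rangle$. The limit thus depends on neither the pair nor the subsequence. This proves part 2.

**Every element of $\mathcal T_{h,q}$ is a score.** The set $\mathcal T$ is closed, by a diagonal argument. If $s\in\mathcal T_{h,q}$, then (2) and (5) give
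$$\operatorname{dist}(s,\mathcal T_{h',q'})\le C\|s\|\big(\|h-h'\|_\infty+\|q-q'\|_\infty\big).$$
It therefore suffices to approximate $s$ by scores when $(h,q)$ is interior.

Take a bounded $\bar s\in L_2^0$, and take $f\in\mathcal F$ and $g\in\mathcal G$. For small $t$, the functions $h_t=h+tf$ and $q_t=q+tg$ lie in the balls. We adjust the law $(1+t\bar s)P$ twice so that they solve (1) exactly. All remainders below are uniform in $O$.

Let $m_t$ and $\Sigma_t$ be the conditional mean and covariance of $\rho(q_t)$ given $(W,X)$ under $(1+t\bar s)P$. Then $\Sigma_t=\Sigma_0+O(t)$ and $m_t=t\gamma+O(t^2)$, where
$$\gamma_a=E[\rho_a(q)\bar s+I(A=a)g\mid W,X].$$
Multiply the law by $1-m_t^T\Sigma_t^{-1}\{\rho(q_t)-m_t\}$. This factor is positive for small $t$ and has conditional mean one. Under the resulting law $P_t'$, the vector $\rho(q_t)$ has conditional mean zero. The density of $P_t'$ relative to $P$ is $1+ts'+O(t^2)$, where $s'=\bar s-\gamma^T\Sigma_0^{-1}\rho(q)$.

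Under $P_t'$, let $\mu_t$ and $\tau_t^2$ be the conditional mean and variance of $Y$ given $(W,Z,A,X)$. Let $e_t$ be the conditional mean of $Y-h_t$ given $(Z,A,X)$. Then $e_t=te+O(t^2)$, where
$$e=E[(Y-h)s'\mid Z,A,X]-Tf.$$
Multiply $P_t'$ by $1-e_t(Y-\mu_t)/\tau_t^2$. This preserves the law of $(W,Z,A,X)$ and lowers the conditional mean of $Y$ by $e_t$.

The final law has bridge pair $(h_t,q_t)$, so it belongs to $\mathcal M$. Its density relative to $P$ is $1+ts''+O(t^2)$, with $s''=s'-e(Y-\mu_0)/\tau_0^2$. Thus $s''\in\mathcal T$, and
$$\|s''-\bar s\|\le C\big\{\|\gamma\|+\|E[(Y-h)\bar s\mid Z,A,X]-Tf\|\big\}.\tag{7}$$

Now let $s\in\mathcal T_{h,q}$. Orthogonality to $J_hN_Z$ says that $E[(Y-h)s\mid Z,A,X]$ is orthogonal to $N_Z$. It therefore lies in the closure of the range of $T$.

Similarly, put $\zeta(W,a,X)=E[\rho_a(q)s\mid W,X]/\pi_a$. For $f'\in N_W$ we have $0=\langle s,K_qf'\rangle=-\langle\zeta,\sigma f'\rangle$. Hence $\zeta$ lies in the closure of the range of $T'$.

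By Assumption 1(2), we can choose $Tf$ close to $E[(Y-h)s\mid Z,A,X]$ and $T'g$ close to $-\zeta$. Taking $\bar s$ close to $s$ then makes (7) arbitrarily small. This proves part 1. ∎

## C Line segments in the tangent cone

**Lemma C.1.** *Let $(h,q)$ be a bridge pair, $v\in\mathcal N^\perp$ and $\delta>0$. Let $I\subset\mathbb R$ be finite with $0\in I$. There are $s_u\in\mathcal T$, $u\in I$, such that*
$$\|s_u-s_0-uv\|\le\delta,\qquad |\dot\psi(s_u)-\dot\psi(s_0)-u\langle v,\phi(h,q)\rangle|\le\delta.$$

*Proof.* By continuity of $\phi$, we may assume that the pair is interior.

*Step 1.* We claim that for every $\eta>0$ there are $f\in N_W\cap\mathcal F$, $g\in N_Z\cap\mathcal G$ and $s\in\mathcal T_{h,q}$ such that
$$\sup_{(f',g')\in B}\big|\langle v,K_qf'+J_hg'\rangle-\langle s,\sigma(fg'+f'g)\rangle\big|\le\eta.\tag{8}$$

Write $\langle\cdot,\cdot\rangle_*$ and $|\cdot|_*$ for the conditional inner product and norm given $(A,X)$. Let $(\alpha,\beta)\in N_W\times N_Z$ represent the first functional in (8):
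$$\langle v,K_qf'+J_hg'\rangle=\langle\alpha,f'\rangle+\langle\beta,g'\rangle.$$
Take $f'=\alpha I_{D_q^c}$ and $g'=\beta I_{D_h^c}$, and use $v\perp\mathcal N$. This shows that $\alpha=0$ outside $D_q$ and $\beta=0$ outside $D_h$. Put $\ell^2=|\alpha|_*^2+|\beta|_*^2$, which is integrable.

Up to a null set, $D_h$ is a countable union of sets $\{|f_j|_*>0\}$ with $f_j\in N_W\cap\mathcal F$. By Fubini's theorem, Lebesgue-almost every linear combination of $f_1,\dots,f_k$ is nonzero in almost every stratum of the first $k$ sets. The same applies to $D_q$. We can therefore choose $f$ and $g$ so that the exceptional set
$$F=(D_h\cap\{|f|_*=0\})\cup(D_q\cap\{|g|_*=0\})$$
satisfies $E[\ell^2I_F]\le\eta^2/4$.

On $D=(D_h\cap D_q)\setminus F$, define
$$d=\frac{|\langle\alpha,f\rangle_*-\langle\beta,g\rangle_*|}{(|f|_*^2+|g|_*^2)^{1/2}}\le\ell.$$
We next rescale $f$ and $g$ to make $d$ small. Choose a measurable unit vector $(\bar c_1,\bar c_2)$, depending on the stratum, with $\bar c_1\langle\alpha,f\rangle_*=\bar c_2\langle\beta,g\rangle_*$. Approximate it in probability by $(c_1,c_2)\in\mathcal A^2$. Adding small constants that avoid the countably many atoms, we may take $c_1$ and $c_2$ almost surely nonzero.

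Replacing $(f,g)$ by $(c_1f,c_2g)$ leaves $F$ unchanged. Along the approximation, the numerator of $d$ tends to zero in probability on $D$, while its denominator has a positive limit. By dominated convergence, we may therefore assume that $E[d^2I_D]\le\eta^2/4$.

For these $f$ and $g$, define the linear map $\Gamma:\mathcal T_{h,q}\to N_W\times N_Z$ by
$$\langle\Gamma s,(f',g')\rangle=\langle s,\sigma(fg'+f'g)\rangle.$$
Let $(f',g')\in B$ be orthogonal to the range of $\Gamma$. The function $\sigma(fg'+f'g)$ has mean zero and is orthogonal to $\mathcal T_{h,q}$. It thus belongs to $\mathcal U_{h,q}$, and (6) holds.

Consider $m=\langle\alpha,f'\rangle_*+\langle\beta,g'\rangle_*$ in a stratum outside $F$.

- Outside $D_h\cup D_q$, we have $\alpha=\beta=0$, so $m=0$.
- In $D_h\setminus D_q$, we have $\alpha=0$, $g=0$ and $f\ne0$. Then (6) forces $g'=0$, so $m=0$.
- In $D_q\setminus D_h$, we have $m=0$ by symmetry.
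- In $D$, (6) forces $(f',g')$ to be a scalar multiple of $(f,-g)$. Hence $|m|=d\,(|f'|_*^2+|g'|_*^2)^{1/2}$.

On $F$, we have $|m|\le\ell\,(|f'|_*^2+|g'|_*^2)^{1/2}$. The Cauchy–Schwarz inequality now gives
$$|Em|^2\le E[\ell^2I_F]+E[d^2I_D]\le\eta^2/2.$$
So the distance from $(\alpha,\beta)$ to the range of $\Gamma$ is less than $\eta$. This proves (8).

*Step 2.* For large $R$, the functions $h_u=h+uf/R$ and $q_u=q+ug/R$ form bridge pairs for all $u\in I$. Let $s_u$ be the projection of $Rs+uv$ onto $\mathcal T_{h_u,q_u}$. Then $s_u\in\mathcal T$ and $s_0=Rs$.

For $(f',g')\in B$, write $b=\sigma(fg'+f'g)$. By (2) and $s\in\mathcal T_{h,q}$,
$$\langle Rs+uv,\ K_{q_u}f'+J_{h_u}g'\rangle=u\big\{\langle v,K_qf'+J_hg'\rangle-\langle s,b\rangle\big\}-\frac{u^2}{R}\langle v,b\rangle.$$
Hence (5) and (8) give
$$\limsup_{R\to\infty}\|s_u-s_0-uv\|\le C|u|\eta,$$
where $C$ does not depend on $f$, $g$ or $s$.

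Since $s_u\perp J_{h_u}g$ and $s_0\perp K_qf$, both derivatives can be evaluated at the pair $(h_u,q)$:
$$\dot\psi(s_u)-\dot\psi(s_0)=\langle s_u-s_0,\phi(h_u,q)\rangle.$$
Finally, $\phi(h_u,q)\to\phi(h,q)$ uniformly as $R\to\infty$. Choosing first $\eta$ small and then $R$ large completes the proof. ∎

*Proof of Theorem 2.1(3).* Every $\mathcal U_{h,q}$ contains $\mathcal N$, so $\mathcal T\subset\mathcal N^\perp$. Conversely, Lemma C.1 with $I=\{0,1\}$ places every $v\in\mathcal N^\perp$ in the closure of $\mathcal T-\mathcal T$. ∎

## D Proof of Theorem 3.1

We use local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Theorem 6.6) in the following form. Let $\hat\psi$ be stable, and take finitely many $s_j\in\mathcal T$. Along a subsequence, $\sqrt n\{\hat\psi-\psi(P)\}$ and the $\mathbb G_ns_j$ converge jointly under $P$, to $\xi$ and $\Delta_j$ say. The $\Delta_j$ are jointly Gaussian with covariances $\langle s_i,s_j\rangle$. Under a local sequence with score $ts_j$, the error $\sqrt n\{\hat\psi-\psi(P_n)\}$ then converges along the same subsequence. Its limit is the law of $\xi-t\dot\psi(s_j)$ under the measure with density $\exp(t\Delta_j-t^2\|s_j\|^2/2)$.

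**Part 1.** Attainment is proved in Appendix E. For the lower bound, we may assume that $V^*>0$ and $V=V(\hat\psi)<\infty$. A tight family with bounded variances has bounded means. Let $M$ bound the absolute means of the limit laws of $\hat\psi$.

Take a pair attaining (3), and put $v=\phi^*(h,q)/\sqrt{V^*}$. Then $v\in\mathcal N^\perp$, $\|v\|=1$ and $\langle v,\phi(h,q)\rangle=\sqrt{V^*}$. Apply Lemma C.1 with $I=\{0,\tau,\dots,k\tau\}$, and label the resulting scores $s_0,\dots,s_k$.

Put $L_j=\exp(\Delta_j-\|s_j\|^2/2)$ and $m_j=E[\xi L_j]$, so that $|m_j-\dot\psi(s_j)|\le M$. The Cauchy–Schwarz inequality, used as in the Hammersley–Chapman–Robbins bound, gives
$$m_{j+1}-m_j=E\big[(\xi-m_j)(L_{j+1}/L_j-1)L_j\big]\le\sqrt V\,\big(e^{\|s_{j+1}-s_j\|^2}-1\big)^{1/2}.$$
Summing over $j$,
$$k\tau\sqrt{V^*}-\delta-2M\le k\sqrt V\,\big(e^{(\tau+2\delta)^2}-1\big)^{1/2}.$$
Divide by $k\tau$. Letting $\delta\to0$, then $k\to\infty$, and then $\tau\to0$ yields $V^*\le V$.

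Now let $\hat\psi$ be any estimator for which the risk displayed in part 1 is finite. That risk bounds the second moment of every limit law. Hence $\hat\psi$ is stable, and its risk is at least $V(\hat\psi)\ge V^*$.

**Part 2.** The proof that (a) implies (b) follows van der Vaart (1991). For a regular estimator,
$$E\big[e^{i\theta\xi}e^{t\Delta_j-t^2\|s_j\|^2/2}\big]=e^{i\theta t\dot\psi(s_j)}Ee^{i\theta\xi}.$$
Differentiating at $t=0$ gives $E[e^{i\theta\xi}\Delta_j]=i\theta\dot\psi(s_j)Ee^{i\theta\xi}$. Fix $\theta\ne0$ with $Ee^{i\theta\xi}\ne0$. Then for all real $c_j$,
$$\Big|\sum_jc_j\dot\psi(s_j)\Big|\le\Big\|\sum_jc_js_j\Big\|\Big/\big|\theta Ee^{i\theta\xi}\big|.$$
The law of $\xi$ does not depend on the chosen scores. Thus $\dot\psi$ extends to a bounded linear functional, which is (b).

Assume (b). Lemma C.1 gives $\langle v,\chi\rangle=\langle v,\phi(h,q)\rangle$ for all $v\in\mathcal N^\perp$ and all bridge pairs. So $\phi^*$ is the same for all bridge pairs.

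Suppose that (c) fails. Choose $f\in N_W\cap\mathcal F$ and $g\in N_Z\cap\mathcal G$ with $P(|f|_*|g|_*>0)>0$. Lemma A.3 with $(f',g')=(0,g)$ shows that $\sigma fg\notin\mathcal N$. Hence $\omega=\sigma fg-\Pi(\sigma fg)$ is nonzero. By (2),
$$\frac14\sum_{i,j\in\{-1,1\}}ij\,\phi^*(h+itf,\ q+jt'g)=-tt'\omega.\tag{9}$$
For an interior pair and small $t,t'>0$, the left side is zero. This is a contradiction, so (b) implies (c).

Assume (c), and let $(h,q)$ and $(h+f,q+g)$ be bridge pairs. Then $f=0$ on $D_q$, $g=0$ on $D_h$, and $fg=0$. By (2), the two values of $\phi$ differ by an element of $\mathcal N$. Hence $\phi^*$ does not depend on the pair. By Theorem 2.1, it represents $\dot\psi$ and lies in the tangent space, so it is the efficient influence function. The limit (11) below is then $N(0,V^*)$ for every score. Thus $\hat\psi_{MM}$ is regular, which is (a).

**Part 3.** An asymptotically linear estimator with influence function $\chi$ has asymptotic bias $\langle s,\chi\rangle-\dot\psi(s)$ under score $s$. By part 2, this is nonzero for some $s\in\mathcal T$. Replacing $s$ by $ts$ makes it arbitrarily large.

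For the last claim, fix a bridge pair $(h,q)$, and normalize $f$ and $g$ in (9) to have norm one in $\mathcal F$ and $\mathcal G$. Take $t=r_h/2$ and $t'=r_q/2$. For large radii, all four pairs in (9) are bridge pairs. Hence $V^*\ge r_h^2r_q^2\|\omega\|^2/16$, and $\omega$ does not depend on the radii. ∎

## E Proof of Theorem 3.2

The functions $\phi(h,q)$, $J_hq$ and $K_qh$ are Lipschitz in $(h,q)\in\mathcal H\times\mathcal Q$ for the supremum norm. By Assumption 1(1), these classes have finite bracketing integrals and are therefore Donsker (van der Vaart, 1998, Theorem 19.5). Projections do not increase $L_2$ distances. Dudley's entropy bound thus shows that $S$ has continuous paths and a square-integrable supremum.

**The limit laws.** The function $h\mapsto\sup_{g\in\mathcal Q}|PJ_hg|$ is continuous on the compact set $\mathcal H$. Its zero set is $\mathcal H_P$, because $\mathcal Q$ spans a dense subspace. Its empirical version has uniform error $O_P(n^{-1/2})$. Hence $\mathcal H_P\subset\hat{\mathcal H}$ with probability tending to one, and the Hausdorff distance between the two sets is $o_P(1)$. The same holds for $\mathcal Q_P$ and $\hat{\mathcal Q}$.

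Recall that $P\phi(h,q)=\psi(P)$ if either argument is a bridge function. With probability tending to one, therefore,
$$\min_{\hat{\mathcal H}}\max_{\mathcal Q_P}S_n\le\sqrt n\{\hat\psi_{MM}-\psi(P)\}\le\min_{\mathcal H_P}\max_{\hat{\mathcal Q}}S_n.$$
Asymptotic equicontinuity of $S_n$ gives
$$\sqrt n\{\hat\psi_{MM}-\psi(P)\}=\min_{\mathcal H_P}\max_{\mathcal Q_P}S_n+o_P(1).\tag{10}$$

Take a local sequence with score $s\in\mathcal T_{h_s,q_s}$. By contiguity, (10) holds along it. By Le Cam's third lemma and $s\perp\mathcal N$, the process $S_n$ converges weakly to $S+\langle s,\phi\rangle$. Hence $\sqrt n\{\hat\psi_{MM}-\psi(P_n)\}$ converges in law to
$$\xi_s=\min_{h\in\mathcal H_P}\max_{q\in\mathcal Q_P}\{S(h,q)+\langle s,\phi(h,q)\rangle\}-\dot\psi(s).\tag{11}$$

The drift $\langle s,\phi(h,q)\rangle$ equals $\dot\psi(s)$ whenever $h=h_s$ or $q=q_s$. Consequently,
$$\min_{h\in\mathcal H_P}S(h,q_s)\le\xi_s\le\max_{q\in\mathcal Q_P}S(h_s,q).$$
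This proves stability and $|E\xi_s|\le w$.

To bound the variance, restrict the minimum and maximum in (11) to finite nets. On the nets, we can write $S(h,q)=b_{h,q}^T\varepsilon$, with $\varepsilon$ a standard Gaussian vector and $|b_{h,q}|^2=\|\phi^*(h,q)\|^2\le V^*$. The min–max is then a $\sqrt{V^*}$-Lipschitz function of $\varepsilon$.

By the Gaussian Poincaré inequality, an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Refining the nets and using dominated convergence gives $\operatorname{Var}\xi_s\le V^*$. Together with the lower bound in Appendix D, this yields $V(\hat\psi_{MM})=V^*$.

**Correction in case 1.** Here $\Pi=0$, so admissibility is the Donsker property.

**Correction in case 2.** In stratum $(a,x)$, let $M$ be the matrix with entries $M_{zw}=\Pr(Z=z,W=w,A=a,X=x)$. The bridge equations read
$$Mh=\big(E[YI(Z=z,A=a,X=x)]\big)_z,\qquad M^Tq=\big(\Pr(W=w,X=x)\big)_w.$$
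In this stratum, $N_W=\ker M$ and $N_Z=\ker M^T$.

Let $\hat M$ be the empirical version of $M$ with singular values below $n^{-1/4}$ set to zero. Let $\tilde h$ and $\tilde q$ be the Moore–Penrose solutions based on $\hat M$ and the empirical right-hand sides. Define $\hat{\mathcal N}$ as we defined $\mathcal N$, using $\tilde h$, $\tilde q$ and the kernels of $\hat M$ and $\hat M^T$. With $\hat\Pi$ the $L_2(\mathbb P_n)$ projection onto $\hat{\mathcal N}$, set
$$\hat c(h,q)=\mathbb P_n\hat\Pi\phi(h,q).$$

We have $\hat M-M=O_P(n^{-1/2})$, and the two ranks agree with probability tending to one. In particular, $D_h$ and $D_q$ are recovered. The pseudoinverse is smooth on matrices of fixed rank. Hence the kernel projections are root-$n$ consistent, and $(\tilde h,\tilde q)$ is root-$n$ consistent for a solution $(h^\dagger,q^\dagger)$ of (1).

Choose a basis $\nu_j$ of $\mathcal N$ whose elements have the form $K_{q^\dagger}f$ or $J_{h^\dagger}g$. Let $\hat\nu_j$ be $K_{\tilde q}\hat f$ or $J_{\tilde h}\hat g$, where $\hat f$ and $\hat g$ are the projections of $f$ and $g$ onto the estimated kernels. With probability tending to one, the $\hat\nu_j$ form a basis of $\hat{\mathcal N}$.

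The differences $\hat\nu_j-\nu_j$ are $O_P(n^{-1/2})$ and lie in a fixed finite-dimensional space. Thus $(\mathbb P_n-P)(\hat\nu_j-\nu_j)=O_P(n^{-1})$. Moreover,
$$PJ_{\tilde h}\hat g=-P[\sigma(\tilde h-h^\dagger)(\hat g-g)],\qquad PK_{\tilde q}\hat f=-P[\sigma(\tilde q-q^\dagger)(\hat f-f)],$$
and both are $O_P(n^{-1})$. Therefore $\mathbb P_n\hat\nu_j=\mathbb P_n\nu_j+O_P(n^{-1})$.

The least-squares coefficients of $\phi(h,q)$ on the $\hat\nu_j$ converge uniformly in $(h,q)$. It follows that $\hat c=\mathbb P_n\Pi\phi+o_P(n^{-1/2})$ uniformly. Since $\mathcal N$ is finite-dimensional, $\hat c$ is admissible.

**Correction in case 3.** Let $\Pi_k$ project onto the first $k$ elements of an orthonormal basis of $\mathcal N$, with $\Pi_k=\Pi$ if there are fewer than $k$. For fixed $k$, the process $\mathbb G_n(\phi-\Pi_k\phi)$ converges weakly in $C(\mathcal H\times\mathcal Q)$ to a Gaussian process $S^{(k)}$.

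Dudley's bound holds for $S^{(k)}$ uniformly in $k$, and the covariances converge. Hence $S^{(k)}$ converges weakly to $S$. Weak convergence on this space is metrizable, so for some $k_n\to\infty$ the process $\mathbb G_n(\phi-\Pi_{k_n}\phi)$ converges weakly to $S$.

At each $(h,q)$, the variance of $\mathbb G_n(\Pi-\Pi_{k_n})\phi$ tends to zero. Thus $\hat c=\mathbb P_n\Pi_{k_n}\phi$ is admissible. ∎
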